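\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathrm{Pr}}
\newcommand{\EE}{\mathbb E}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\given}{\,|\,}
\newcommand{\Cmn}{C_{\mathrm{mn}}}
\newcommand{\Cmsn}{C_{\mathrm{msn}}}
\newcommand{\Cse}{C_{\mathrm{se}}}
\newcommand{\Csn}{C_{\mathrm{sn}}}

\begin{document}

\begin{frontmatter}

\title{Sharp Slepian inequalities for bivariate normal location-scale mixture and
skew-elliptical copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine exactly when one bivariate normal location-scale mixture copula lies
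pointwise below another for every choice of their common mixing distribution. We
solve the same problem for bivariate skew-normal scale mixture copulas and for
skew-elliptical copulas with a common generator. The parameters are nonsingular but
otherwise unrestricted, so the underlying distributions may have different skewness
and different marginals. In each class, the ordering is decided by the probabilities
of the four quadrants at the origin. For skew-elliptical copulas, it holds if and only
if the arcsine of the pseudo-correlation increases by at least the total absolute
change in the arcsines of the marginal skewness parameters. For location-scale
mixtures, it reduces to comparing the pseudo-correlations and four Mahalanobis
distances. We deduce the exact region in which skew-normal scale mixture copulas with
a fixed shape vector increase in the pseudo-correlation for all mixing distributions,
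and show that this monotonicity can fail even for skew-normal and skew-$t$ copulas.
For skew-normal copulas, we also give a sufficient condition for the supermodular
order in any dimension.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A bivariate copula $C'$ is \emph{more concordant} than $C$, written $C\le C'$, if
$C(u_1,u_2)\le C'(u_1,u_2)$ on $[0,1]^2$. This one relation orders Kendall's tau,
Spearman's rho and every other measure of concordance. It also orders the quantile
dependence functions and, when they exist, the tail dependence coefficients; see
\cite{Nelsen2006,AnsariRockel2024}. It is therefore the natural meaning of the claim
that a change of parameters strengthens dependence.

For elliptical copulas with a common generator, the order is simple:
\begin{equation}\label{eq:slepian}
C\le C'\quad\Longleftrightarrow\quad \rho\le\rho',
\end{equation}
where $\rho$ and $\rho'$ are the pseudo-correlations. This is Slepian's inequality
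\cite{Slepian1962}, extended to elliptical distributions in \cite{DasGupta1972}; see
also \cite{JoagDev1983}. The criterion does not involve the generator, which is why
$\rho$ has the same interpretation in all elliptical models.

Much less is known under asymmetry. Two standard asymmetric classes are the
\emph{normal location-scale mixtures}, which contain the GH skew-$t$ model
\cite{DemartaMcNeil2005}, and the \emph{skew-normal scale mixtures}, which contain
the AC skew-$t$ model \cite{AzzaliniCapitanio2003}. Following work on the skew-normal
case \cite{HeinenValdesogo2022}, Lu \cite{Lu2024} obtained formulas for Kendall's tau
and Spearman's rho in both classes and studied how they respond to each parameter. For
the second class, Lu asked whether they increase in $\rho$ when the shape vector
$\alpha$ is fixed, and proved this for Kendall's tau under equi-skewness and
single-skewness. The obstacle, pointed out in \cite[Section~4.2]{Lu2024}, is that the
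marginal skewness parameters cannot be kept fixed as $\rho$ varies.

The same obstacle limits the existing stochastic comparisons for these classes
\cite{Jamali2020,AmiriBalakrishnan2022,PuZhangYin2021,Yin2023}. Those results compare
random vectors, and random vectors can be ordered in the concordance or supermodular
sense only if their marginals agree. To compare \emph{copulas} with different
skewness, one has to control the movement of the marginal quantiles as well.

In this paper, we find the exact analogue of \eqref{eq:slepian} for both classes, in
dimension two and for nonsingular parameters. Let $p_{++},p_{--},p_{+-},p_{-+}$ be the
probabilities that the underlying distribution gives to the four quadrants at the
origin. We prove that, within either class, two parameter values give $C\le C'$ for
every common mixing distribution if and only if, for every mixing distribution,
\begin{equation}\label{eq:Q}
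p'_{++}\ge p_{++},\qquad p'_{--}\ge p_{--},\qquad
p'_{+-}\le p_{+-},\qquad p'_{-+}\le p_{-+}.
\end{equation}
With equal marginals these four inequalities coincide. Here they are distinct, and
they refer to different points of the unit square under the two models.

In both classes we make \eqref{eq:Q} explicit. For location-scale mixtures it becomes
a comparison of pseudo-correlations and Mahalanobis distances
(Theorem~\ref{thm:MN}). For skew-normal scale mixtures with marginal skewness
parameters $\delta_1,\delta_2$, it becomes
\begin{equation}\label{eq:arcsine}
\arcsin\rho'-\arcsin\rho\ \ge\
|\arcsin\delta_1'-\arcsin\delta_1|+|\arcsin\delta_2'-\arcsin\delta_2|.
\end{equation}
Our main result, Theorem~\ref{thm:SE}, shows that \eqref{eq:arcsine} is the exact
criterion for the whole skew-elliptical class, with no assumption of a density,
moments or a normal mixture representation. Its proof rests on an inequality for two
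half-planes under a rotationally symmetric measure (Lemma~\ref{lem:plane}).

The criterion settles the pointwise version of Lu's question. We obtain the exact set
of $(\rho,\alpha)$ on which the copula increases in $\rho$ for all mixing
distributions. It contains the regions $\rho\alpha_1\alpha_2\ge0$ and
$\max_i|\alpha_i|\le3/4$, and there both rank correlations are strictly increasing.
Pointwise monotonicity is false in general, even for the skew-normal copula. We do not
decide whether the rank correlations remain monotone outside this set.

Section~\ref{sec:classes} defines the copulas. Sections~\ref{sec:MN} and \ref{sec:SE}
give the results for the two classes, and Section~\ref{sec:inv} applies them to the
inversion of rank correlations. Section~\ref{sec:conclusion} concludes, and all proofs
are collected in Section~\ref{sec:proofs}.

Throughout, $\mathrm P$ is a positive definite correlation matrix; in dimension two,
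its off-diagonal entry is $\rho\in(-1,1)$. A prime marks a second parameter value, and
a dot denotes differentiation along a path. We write $\tau$ and $\rho_S$ for Kendall's
tau and Spearman's rho, $x^\pm=\max\{\pm x,0\}$, and $-i$ for the index in $\{1,2\}$
other than $i$. Inequalities between vectors are componentwise. For a pair of signs
$\eta=(\eta_1,\eta_2)$, we put $Q_\eta=\{x\in\RR^2:\eta_1x_1\ge0,\ \eta_2x_2\ge0\}$
and $p_\eta=\PP\{X\in Q_\eta\}$.

\section{Two classes of asymmetric copulas}\label{sec:classes}

\subsection{Normal location-scale mixture copulas}

\begin{definition}
Let $\beta\in\RR^2$ and let $F$ be a distribution on $(0,\infty)$. The copula
$\Cmn(\rho,\beta,F)$ is that of $X=W\beta+\sqrt W Z$, where $W\sim F$ and
$Z\sim\mathrm N(0,\mathrm P)$ are independent.
\end{definition}

Generalized inverse Gaussian mixing gives the generalized hyperbolic copulas, and
inverse gamma mixing $\mathrm{IG}(\nu/2,\nu/2)$ gives the GH skew-$t$ copula.

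\subsection{Skew-normal scale mixture and skew-elliptical copulas}

We call $(\rho,\delta)$, with $\delta=(\delta_1,\delta_2)^\top$, \emph{admissible} if
\[
\mathrm R=\begin{bmatrix}\mathrm P&\delta\\ \delta^\top&1\end{bmatrix}
\]
is positive definite. Then $\mathrm R$ is the Gram matrix of three linearly
independent unit vectors $e_1,e_2,e_0\in\RR^3$. By a \emph{generator} we mean a
spherically distributed random vector $S$ in $\RR^3$ with $\PP\{S=0\}=0$. The
following construction is that of \cite{BrancoDey2001}.

\begin{definition}\label{def:SE}
For admissible $(\rho,\delta)$ and a generator $S$, the skew-elliptical copula
$\Cse(\rho,\delta,S)$ is the copula of
$X=\big((e_1^\top S,\,e_2^\top S)\given e_0^\top S>0\big)$.
\end{definition}

A generator gives no mass to any plane, so $X$ has continuous marginals. The $i$th
marginal depends only on $\delta_i$ and $S$. If $S=\sqrt W N$, with $W\sim F$
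independent of a standard normal vector $N$, we obtain the skew-normal scale mixture
copula $\Cmsn(\rho,\delta,F)$. A degenerate $F$ gives the skew-normal copula $\Csn$,
and $F=\mathrm{IG}(\nu/2,\nu/2)$ gives the AC skew-$t$ copula. These copulas are also
parameterized by an unconstrained \emph{shape vector} $\alpha\in\RR^2$, through
\begin{equation}\label{eq:delta}
\delta_i(\rho,\alpha)=\frac{\alpha_i+\rho\alpha_{-i}}{\sqrt D},\qquad
D=1+\alpha_1^2+\alpha_2^2+2\rho\alpha_1\alpha_2 .
\end{equation}

\begin{remark}\label{rem:angles}
Put $\theta=\arcsin\rho$ and $\theta_i=\arcsin\delta_i$. The signs of $X$ depend only
on $S/|S|$. Hence the trivariate normal orthant formula gives, for every generator,
\begin{equation}\label{eq:p-eta}
p_\eta=\frac14+\frac{\eta_1\eta_2\theta+\eta_1\theta_1+\eta_2\theta_2}{2\pi}.
\end{equation}
Admissibility means that $\pi/2-\theta$, $\pi/2-\theta_1$ and $\pi/2-\theta_2$ are the
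sides of a nondegenerate spherical triangle, that is, they satisfy the strict triangle
inequalities and sum to less than $2\pi$. These four conditions say that the four
expressions in \eqref{eq:p-eta} are positive. The admissible set is therefore convex
in $(\theta,\theta_1,\theta_2)$.
\end{remark}

\section{The concordance order for normal location-scale mixture copulas}\label{sec:MN}

\subsection{Characterization of the order}

Define the Mahalanobis distance from the skewness vector to the quadrant $Q_\eta$ by
\[
d_\eta=\min_{x\in Q_\eta}\sqrt{(x-\beta)^\top\mathrm P^{-1}(x-\beta)} .
\]

\begin{theorem}\label{thm:MN}
Let $\rho,\rho'\in(-1,1)$ and $\beta,\beta'\in\RR^2$. The following are equivalent.
\smallskip

\noindent\emph{(i)} $\Cmn(\rho,\beta,F)\le\Cmn(\rho',\beta',F)$ for every $F$.
\smallskip

\noindent\emph{(ii)} The inequality in \emph{(i)} holds for every two-point
distribution $F$.
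\smallskip

\noindent\emph{(iii)} The quadrant probabilities satisfy \eqref{eq:Q} for every $F$.
\smallskip

\noindent\emph{(iv)} $\rho\le\rho'$, and $d'_{++}\le d_{++}$, $d'_{--}\le d_{--}$,
$d'_{+-}\ge d_{+-}$, $d'_{-+}\ge d_{-+}$.
\end{theorem}

Condition (iv) is easy to check: each $d_\eta$ equals $0$, $|\beta_1|$, $|\beta_2|$ or
$(\beta^\top\mathrm P^{-1}\beta)^{1/2}$, as listed in \eqref{eq:d} below.

\subsection{Equi-skew and single-skew cases}

\begin{corollary}\label{cor:MN}
Write $(\rho,\beta)\preceq(\rho',\beta')$ if the conditions of Theorem~\ref{thm:MN}
hold, and let $b,b'>0$.
\smallskip

\noindent\emph{(i)} $(\rho,(b,b))\preceq(\rho',(b',b'))$ if and only if
$1\le(b'/b)^2\le(1+\rho')/(1+\rho)$.
\smallskip

\noindent\emph{(ii)} For $0\le\rho\le\rho'$, $(\rho,(b,0))\preceq(\rho',(b',0))$ if
and only if $(1-\rho'^2)/(1-\rho^2)\le(b'/b)^2\le1$.
\smallskip

\noindent\emph{(iii)} If $(\rho,\beta)\preceq(\rho,\beta')$, then $\beta=\beta'$.
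\end{corollary}

Lu \cite[Corollary~1 and Proposition~2]{Lu2024} found rank correlations to be monotone
in $b$ in these two settings. By part (iii), such monotonicity does not come from an
ordering of the copulas valid for all $F$. Parts (i) and (ii) give the exact increase
in $\rho$ that must accompany the change in $b$ to produce one.

\section{The concordance order for skew-elliptical copulas}\label{sec:SE}

\subsection{Characterization of the order}

\begin{theorem}\label{thm:SE}
Let $(\rho,\delta)$ and $(\rho',\delta')$ be admissible. The following are equivalent.
\smallskip

\noindent\emph{(i)} $\Cse(\rho,\delta,S)\le\Cse(\rho',\delta',S)$ for every generator
$S$.
\smallskip

\noindent\emph{(ii)} $\Cmsn(\rho,\delta,F)\le\Cmsn(\rho',\delta',F)$ for every
two-point distribution $F$.
\smallskip

\noindent\emph{(iii)} The quadrant probabilities \eqref{eq:p-eta} satisfy
\eqref{eq:Q}.
\smallskip

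\noindent\emph{(iv)} The arcsine inequality \eqref{eq:arcsine} holds.
\smallskip

\noindent If \eqref{eq:arcsine} is strict, then for every $F$ both $\tau$ and $\rho_S$
are strictly larger for $\Cmsn(\rho',\delta',F)$ than for $\Cmsn(\rho,\delta,F)$.
\end{theorem}

By Remark~\ref{rem:angles}, a skew-elliptical copula is specified by a generator and a
$2\times2$ table $(p_\eta)$ of positive probabilities. The theorem says that moving
mass from an off-diagonal cell of this table to a diagonal cell raises the entire
copula, whatever the generator. Only combinations of such moves have this property.
The case $\delta=\delta'=0$ is the elliptical Slepian inequality.

\begin{remark}
The proof that (iv) implies (i) is unchanged if the event $\{e_0^\top S>0\}$ in
Definition~\ref{def:SE} is replaced by $\{e_0^\top S>z_0\}$, for any fixed $z_0$ that
gives it positive probability. Thus \eqref{eq:arcsine} also orders extended
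skew-normal and extended skew-$t$ copulas with a common generator and threshold.
\end{remark}

\subsection{Monotonicity in the pseudo-correlation}

We now fix the shape vector. With $D$ as in \eqref{eq:delta}, define
\begin{equation}\label{eq:lambda}
\lambda(\rho,\alpha)=r_1w_1+r_2w_2,\qquad
r_i=\frac{|\alpha_i|\sqrt{1-\rho^2}}{\sqrt{1+(1-\rho^2)\alpha_i^2}},\qquad
w_i=\frac{|1+\alpha_i^2+\rho\alpha_1\alpha_2|}{D}.
\end{equation}

\begin{corollary}\label{cor:alpha}
Fix $\alpha\in\RR^2$ and a nondegenerate interval $L\subset(-1,1)$.
\smallskip

\noindent\emph{(i)} The copula $\Cmsn(\rho,\delta(\rho,\alpha),F)$ is pointwise
nondecreasing in $\rho\in L$ for every $F$ if and only if $\lambda(\rho,\alpha)\le1$
on $L$. In that case $\tau$ and $\rho_S$ are strictly increasing on $L$ for every $F$.
\smallskip

\noindent\emph{(ii)} $\lambda(\rho,\alpha)<1$ if $\rho\alpha_1\alpha_2\ge0$ or
$\max_i|\alpha_i|\le3/4$.
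\smallskip

\noindent\emph{(iii)} For each $\rho\in(-1,0)$, $\lambda(\rho,(a,a))>1$ for all
sufficiently large $a$.
\end{corollary}

Part (ii) covers the single-skew case for all $\rho$. It also covers nonnegative
$\rho$ with shape parameters of the same sign, however large or unequal they are. By
part (iii), this sign condition on $\rho$ cannot be relaxed, even under
equi-skewness.

\subsection{Skew-normal and AC skew-\texorpdfstring{$t$}{t} copulas}

The failures of monotonicity supplied by Theorem~\ref{thm:SE} involve two-point mixing
distributions. Failures also occur in the standard models.

\begin{proposition}\label{prop:counter}
Let $\alpha=(10,-2)$ and $C_\rho=\Csn(\rho,\delta(\rho,\alpha))$. Then
$C_{0.8}(t,t)/C_{0.6}(t,t)\to0$ as $t\downarrow0$. Consequently, neither the
skew-normal copula nor, for all sufficiently large $\nu$, the AC skew-$t$ copula with
this shape vector is pointwise nondecreasing in $\rho$.
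\end{proposition}

For one particular generator, more comparisons may hold than \eqref{eq:arcsine}
provides. For the normal generator, we obtain such comparisons in any dimension $d$.
Let $\Csn(\mathrm P,\delta)$ be the copula of $(Y\given Y_0>0)$, where
$(Y,Y_0)\sim\mathrm N_{d+1}(0,\mathrm R)$ and $\mathrm P=[\rho_{ij}]$. Recall that
copulas increase in the \emph{supermodular order} if the integrals of all bounded
continuous supermodular functions increase. For $d=2$ this is the concordance order.

\begin{theorem}\label{thm:SN}
Let $d\ge2$, and let $(\mathrm P(t),\delta(t))$, $t\in[0,1]$, be a continuously
differentiable path on which $\mathrm R$ is positive definite. Put
$b_{ij}=(\delta_j-\rho_{ij}\delta_i)/(1-\delta_i^2)$. If
\[
\dot\rho_{ij}\ge(\dot\delta_ib_{ij})^++(\dot\delta_jb_{ji})^+
\qquad\text{for all $i<j$ and all $t$},
\]
then $\Csn(\mathrm P(t),\delta(t))$ is nondecreasing in $t$ in the supermodular order.
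\end{theorem}

For example, if all $\delta_i$ equal a common positive value, then all $b_{ij}$ are
positive. Lowering that value with $\mathrm P$ fixed therefore raises the copula. For
$d=2$ and degenerate $F$, this extends to every concordance measure the monotonicity
in equi-skewness that \cite[Proposition~4]{Lu2024} proves for Kendall's tau.

\begin{remark}\label{rem:three}
For general mixing distributions, pairwise conditions of the form \eqref{eq:arcsine} do
not suffice in dimension three. Compare $\mathrm P=\mathrm I_3$, $\delta=0$ with the
model in which $\rho'_{12}=\rho'_{13}=\delta'_1=t$ and the other parameters vanish.
Every bivariate marginal satisfies \eqref{eq:arcsine}. Yet, for each small $t>0$,
there is a two-point $F$ for which the primed skew-normal scale mixture copula gives
strictly less mass to some upper orthant.
\end{remark}

\section{Invertibility}\label{sec:inv}

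Rank-based estimation recovers $\rho$ by matching a rank correlation, with the other
parameters given. Corollary~\ref{cor:alpha} shows that, for given $\alpha$ and $F$,
the matching equation has at most one solution in any interval on which $\lambda\le1$.
A further concern raised in \cite[Section~5]{Lu2024} is that skewness is hard to
estimate precisely. The next result bounds the effect of such errors uniformly in $F$.

\begin{corollary}\label{cor:stable}
Let $(\rho,\delta)$ and $(\hat\rho,\hat\delta)$ be admissible. If
$\Cmsn(\rho,\delta,F)$ and $\Cmsn(\hat\rho,\hat\delta,F)$ have the same Kendall's tau,
or the same Spearman's rho, then
\[
|\arcsin\hat\rho-\arcsin\rho|\le
|\arcsin\hat\delta_1-\arcsin\delta_1|+|\arcsin\hat\delta_2-\arcsin\delta_2|.
\]
\end{corollary}

On the arcsine scale, inversion thus never amplifies the total error in the marginal
skewness parameters, however heavy the tails and however close the parameters are to
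the boundary.

\section{Concluding remarks}\label{sec:conclusion}

The same quadrant inequalities \eqref{eq:Q} govern the ordering of both bivariate
classes, but their consequences differ. In a skew-elliptical copula, any small change
in skewness can be compensated by a small increase in $\rho$. In a location-scale
mixture, some changes cannot be compensated at all. For instance, by
Corollary~\ref{cor:MN}~(i), no increase in $\rho$ within $(-1,1)$ offsets a decrease
in equi-skewness for all mixing distributions.

Two questions are not answered here. One is the exact order for a single fixed
generator, such as the skew-$t$ with given $\nu$, for which our conditions are
sufficient but need not be necessary. The other is the monotonicity of Spearman's rho
in $\rho$ where $\lambda(\rho,\alpha)>1$. Corollary~\ref{cor:alpha} shows that it
cannot be established for all $F$ by pointwise comparison of the copulas.

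\section{Mathematical proofs}\label{sec:proofs}

We use three standard facts. First, weak convergence of distributions with continuous
marginals, to a limit with continuous marginals, implies pointwise convergence of the
copulas. Second, the concordance order is preserved when both coordinates change sign,
and reversed when only one does. Both classes are closed under these sign changes,
with $F$ unchanged. Third, if $Z\sim\mathrm N(0,\Sigma)$ is nondegenerate and $K$ is a
closed convex set with nonempty interior, then
\begin{equation}\label{eq:LD}
\lim_{s\to\infty}-2s^{-2}\log\PP\{Z\in sK\}=\min_{x\in K}x^\top\Sigma^{-1}x .
\end{equation}

\subsection{Useful lemmas}

Call a function $g$ on $\RR^k$ \emph{regular} if it is positive, smooth and
rotationally symmetric, and it and all its derivatives decrease rapidly. We associate
with it the function $G(y)=\int_{|y|}^\infty r\,g(re)\diff r$, where $e$ is any unit
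vector. Then $G$ is also regular, and
\begin{equation}\label{eq:gradG}
\nabla G(y)=-y\,g(y).
\end{equation}
The first lemma is the elliptical version \cite{JoagDev1983} of Plackett's identity
\cite{Plackett1954}.

\begin{lemma}\label{lem:plackett}
Let $g$ be regular. For $\mathrm R=\mathrm E\mathrm E^\top$ positive definite, put
$g_{\mathrm R}(x)=|\det\mathrm E|^{-1}g(\mathrm E^{-1}x)$, and define $G_{\mathrm R}$
likewise. Along a continuously differentiable path of correlation matrices,
$\partial_tg_{\mathrm R}=\sum_{i<j}\dot{\mathrm R}_{ij}\,\partial_i\partial_jG_{\mathrm R}$.
\end{lemma}

\begin{proof}[\textbf{\upshape Proof of Lemma~\ref{lem:plackett}:}]
By rotational symmetry the choice of $\mathrm E$ is immaterial, so we may let it solve
$\dot{\mathrm E}=\frac12\dot{\mathrm R}\mathrm R^{-1}\mathrm E$. The continuity
equation gives
$\partial_tg_{\mathrm R}=-\frac12\operatorname{div}(\dot{\mathrm R}\mathrm R^{-1}x\,g_{\mathrm R})$.
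By \eqref{eq:gradG}, $\nabla G_{\mathrm R}=-\mathrm R^{-1}x\,g_{\mathrm R}$. Hence
$\partial_tg_{\mathrm R}=\frac12\operatorname{div}(\dot{\mathrm R}\nabla G_{\mathrm R})$,
and $\dot{\mathrm R}$ is symmetric with zero diagonal.
\end{proof}

The next lemma is the main step. It will bound the effect of a change in skewness,
including the shift in the marginal quantile, by the effect of an equal change in
$\arcsin\rho$.

\begin{lemma}\label{lem:plane}
Let $g$ be regular on $\RR^2$, and let $B$ and $H$ be open half-planes whose
boundaries are not parallel. With boundary integrals taken with respect to arc length,
put
\[
M^+=\int_{H\cap B}g,\quad M^-=\int_{H\setminus B}g,\quad
I=\int_{\partial B\cap H}G,\quad
J^+=\int_{\partial H\cap B}G,\quad J^-=\int_{\partial H\setminus B}G .
\]
Then, with $c=M^+/(M^++M^-)$, we have $|J^+-c\,(J^++J^-)|\le I$.
\end{lemma}

\begin{proof}[\textbf{\upshape Proof of Lemma~\ref{lem:plane}:}]
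The claim is $|M^+J^--M^-J^+|\le I(M^++M^-)$. Replacing $B$ by the opposite half-plane
exchanges the superscripts and preserves $I$. It therefore suffices to show that
\begin{equation}\label{eq:means}
\frac{J^--I}{M^-}\le\frac{J^++I}{M^+}.
\end{equation}
Write $B=\{a^\top y>\xi\}$ and $H=\{b^\top y>z\}$, with unit vectors $a,b$, and let
$r=a^\top b=\cos\omega$, $\omega\in(0,\pi)$. By \eqref{eq:gradG} and the divergence
theorem,
\begin{equation}\label{eq:div}
\int_{H\cap B}y\,g(y)\diff y=Ia+J^+b,\qquad
\int_{H\setminus B}y\,g(y)\diff y=-Ia+J^-b .
\end{equation}
The linear function $T(y)=(a+b)^\top y/(1+r)$ satisfies $T(a)=T(b)=1$. So the left and
right sides of \eqref{eq:means} are the $g$-weighted means of $T$ over $H\setminus B$
and $H\cap B$, respectively. We show that these means are separated by
\[
t_0=\max\Big\{0,\ \xi,\ \frac{\xi+z}{1+r}\Big\}.
\]

\emph{The mean over $H\cap B$ is at least $t_0$.} It equals $(I+J^+)/M^+>0$. It is at
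least $(\xi+z)/(1+r)$, because $T$ exceeds this number on $H\cap B$. It is at least
$\xi$, because \eqref{eq:div} gives
$\xi M^+\le\int_{H\cap B}a^\top y\,g=I+rJ^+\le I+J^+$.

\emph{The mean over $H\setminus B$ is at most $t_0$.} Since $g$ is rotationally
symmetric, it suffices to prove this for the arc-length mean $m$ on each circle about
the origin that meets $H\setminus B$ in positive length. As $T$, $\xi$, $z$ and $t_0$
scale together, we may take the unit circle. Place $b$ at angle $0$ and $a$ at angle
$\omega$. Then
\[
T(\varphi)=\frac{\cos(\varphi-\omega/2)}{\cos(\omega/2)} .
\]
Up to endpoints, $H$ and $B$ cut out the arcs $(-\psi,\psi)$ and
$(\omega-\chi,\omega+\chi)$, where $\psi\in(0,\pi]$, $\chi\in[0,\pi)$,
$\cos\psi=\max\{z,-1\}$ and $\cos\chi=\min\{\xi,1\}$. The integrals of $T$ over these
arcs are $2\sin\psi$ and $2\sin\chi$.

If the arc of $B$ is contained in that of $H$, the mean value theorem gives
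\[
m=\frac{\sin\psi-\sin\chi}{\psi-\chi}\le\cos\chi\le\xi .
\]
This covers the cases $\psi=\pi$ and $\chi=0$. In all other cases $z=\cos\psi$ and
$\xi=\cos\chi$, and neither arc contains the other, so $|\psi-\chi|\le\omega$. Write
\[
\frac{\xi+z}{1+r}=k_1k_2,\qquad
k_1=\frac{\cos\{(\psi+\chi)/2\}}{\cos(\omega/2)},\qquad
k_2=\frac{\cos\{(\psi-\chi)/2\}}{\cos(\omega/2)}\ge1 .
\]
There are three possibilities.

If $\psi+\chi\le\omega$, the arcs are disjoint and $k_1\ge1$. Then
$m=(\sin\psi)/\psi\le1\le k_1k_2$.

If $\psi+\chi\ge2\pi-\omega$, the arcs cover the circle. Then $H\setminus B$ cuts out
the complement of the arc of $B$, on which $T$ has integral $-2\sin\chi$. So $m\le0$.

If $\omega<\psi+\chi<2\pi-\omega$, then $H\setminus B$ cuts out the single arc
$(-\psi,\omega-\chi)$. Its half-length $l$ lies in $(0,\pi)$, and $T$ equals $k_1$ at
its midpoint. Hence $m=k_1(\sin l)/l\le\max\{0,k_1k_2\}$.

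In every case $m\le t_0$, which proves \eqref{eq:means}.
\end{proof}

The third lemma is a special case of the classical dependence orderings of
\cite{YanagimotoOkamoto1969,Schriever1987}.

\begin{lemma}\label{lem:shear}
Let $Y$ have a density on $\RR^2$, and let $u_1,u_2$ be linearly independent unit
vectors. Let $u_1',u_2'$ be distinct points of the shorter closed arc from $u_1$ to
$u_2$, met in that order. Then the copula of $(u_1'^\top Y,u_2'^\top Y)$ is more
concordant than that of $(u_1^\top Y,u_2^\top Y)$.
\end{lemma}

\begin{proof}[\textbf{\upshape Proof of Lemma~\ref{lem:shear}:}]
Moving one vector at a time, it suffices to compare $(A,B)$ with $(A,B+tA)$, for
$t\ge0$ and a pair $(A,B)$ with a density. Choose $q,q'$ with
$\PP\{B\le q\}=\PP\{B+tA\le q'\}$. The variable $1\{B+tA\le q'\}-1\{B\le q\}$ has mean
zero. It is nonnegative when $tA\le q'-q$ and nonpositive otherwise. Its integral over
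$\{A\le x\}$ is thus nonnegative for every $x$.
\end{proof}

Tail asymptotics for the skew-normal copula are studied in, for example,
\cite{FungSeneta2016}. We need only the following logarithmic version.

\begin{lemma}\label{lem:tail}
Let $C=\Csn(\rho,\delta)$ with $(\rho,\delta)$ admissible. As $t\downarrow0$,
$\log C(t,t)/\log t$ converges to a number $k>1$. If $\delta\ge0$, then
$k=2/(1+\rho^\dagger)$, where
$\rho^\dagger=(\rho-\delta_1\delta_2)/\sqrt{(1-\delta_1^2)(1-\delta_2^2)}$.
\end{lemma}

\begin{proof}[\textbf{\upshape Proof of Lemma~\ref{lem:tail}:}]
Let $\sigma^2=1-\delta^\top\mathrm P^{-1}\delta$ and
$\alpha=\mathrm P^{-1}\delta/\sigma$. The quadratic form of $\mathrm R^{-1}$ at
$(x,z)$ equals
\begin{equation}\label{eq:forms}
x^\top\mathrm P^{-1}x+(z/\sigma-\alpha^\top x)^2
=z^2+(x-\delta z)^\top(\mathrm P-\delta\delta^\top)^{-1}(x-\delta z).
\end{equation}
Its minimum over $z\ge0$ is
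$\Lambda(x)=x^\top\mathrm P^{-1}x+\{(\alpha^\top x)^-\}^2$, which is continuously
differentiable and positively homogeneous of degree two. Applying \eqref{eq:LD} to
$K\times[0,\infty)$ gives $-2s^{-2}\log\PP\{X\in sK\}\to\min_K\Lambda$.

Define $\kappa_i>0$ by $\min\{\Lambda(x):x_i\le-\kappa_i\}=1$. By homogeneity, the
$t$-quantile of $X_i$ is $-\kappa_i\sqrt{2\log(1/t)}\,\{1+o(1)\}$. The limit in the
lemma therefore exists and equals
$k=\min\{\Lambda(x):x_1\le-\kappa_1,\ x_2\le-\kappa_2\}\ge1$. If $k=1$, a minimizer
$x^*$ also minimizes $\Lambda$ on each of the two half-planes, so both partial
derivatives of $\Lambda$ vanish at $x^*$. Euler's identity then gives
$\Lambda(x^*)=0$, a contradiction.

If $\delta\ge0$, replacing $(x,z)$ by $(x-\delta z,0)$ preserves the constraints and
does not increase \eqref{eq:forms}. All three minima are then those of
$x^\top(\mathrm P-\delta\delta^\top)^{-1}x$. This gives $\kappa_i^2=1-\delta_i^2$ and
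$k=2/(1+\rho^\dagger)$.
\end{proof}

The last lemma shows that a mixture of two widely separated scales displays the
quadrant probabilities in the corners of its copula.

\begin{lemma}\label{lem:scales}
Let $Y$ and $Y^\varepsilon$, $\varepsilon\ge0$, be random vectors in $\RR^d$ with
continuous marginals. Suppose that $Y^\varepsilon\to Y^0$ in distribution as
$\varepsilon\downarrow0$, and that the copula of $Y^0$ satisfies
$C^0(t,\dots,t)=o(t)$. Let $C^{p,\varepsilon}$ be the copula of the mixture that gives
weight $p$ to the law of $Y$ and weight $1-p$ to the law of
$\varepsilon Y^\varepsilon$. Then
\[
\lim_{p\downarrow0}\ \lim_{\varepsilon\downarrow0}\
p^{-1}C^{p,\varepsilon}(2p,\dots,2p)=\PP\{Y\le0\}.
\]
\end{lemma}

\begin{proof}[\textbf{\upshape Proof of Lemma~\ref{lem:scales}:}]
For $p<1/3$, put $t_i=p\,(2-\PP\{Y_i\le0\})/(1-p)\in(0,3p)$, and choose $x_i$ with
$\PP\{Y_i^0\le x_i\}=t_i$. If $X$ follows the mixture, then as
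$\varepsilon\downarrow0$,
\[
\PP\{X_i\le\varepsilon x_i\}\to2p,\qquad
\PP\{X\le\varepsilon x\}\to p\,\PP\{Y\le0\}+(1-p)\,C^0(t_1,\dots,t_d).
\]
Copulas are $1$-Lipschitz in each argument, so $C^{p,\varepsilon}(2p,\dots,2p)$ also
converges to the last expression. Its second term is $o(p)$.
\end{proof}

\subsection{Proofs of the results in Section~\ref{sec:MN}}

\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{thm:MN}:}]
Clearly (i) implies (ii). Assume (ii) and fix $s>0$. Let $W$ equal $s^2$ with
probability $p$ and $\varepsilon^2s^2$ otherwise. Then $X/s$ is the mixture in
Lemma~\ref{lem:scales}, with $Y=s\beta+Z$ and $Y^\varepsilon=\varepsilon s\beta+Z$.
The condition on $C^0$ follows from Lemma~\ref{lem:tail} with $\delta=0$. Applying
Lemma~\ref{lem:scales} to both parameter values gives $p_{--}\le p'_{--}$ when $F$ is
degenerate at $s^2$. Sign changes give the other three inequalities in \eqref{eq:Q},
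and integration over $s$ gives (iii).

Assume (iii). When $F$ is degenerate at $s^2$, $p_\eta=\PP\{Z\in s(Q_\eta-\beta)\}$.
Letting $s\to0$ gives $\rho\le\rho'$. Letting $s\to\infty$ and using \eqref{eq:LD}
gives the other inequalities in (iv).

It remains to show that (iv) implies (i). Fix $F$ and omit it from the notation. For
fixed $\beta$ the marginals do not depend on $\rho$, so $\Cmn(\rho,\beta)$ is
nondecreasing in $\rho$ by Slepian's inequality applied conditionally on $W$. If
$\beta=0$, then (iv) gives $d'_{++}=d'_{--}=0$, so $\beta'=0$. If $\beta'=0$, it gives
$d_{+-}=d_{-+}=0$, so $\beta=0$. We may thus assume that $\beta$ and $\beta'$ are both
nonzero.
\smallskip

\emph{Step 1: the distances.} Put $\gamma=\mathrm P^{-1}\beta$ and
$\ell=(\beta^\top\gamma)^{1/2}\ge\max_i|\beta_i|$. The squared distance from $\beta$
to $x$ is $x^\top\mathrm P^{-1}x-2\gamma^\top x+\ell^2$. Hence $d_\eta\le\ell$, with
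equality exactly when $\eta_1\gamma_1\le0$ and $\eta_2\gamma_2\le0$. If $\gamma\ge0$,
then $\beta_1+\beta_2=(1+\rho)(\gamma_1+\gamma_2)>0$, and
\begin{equation}\label{eq:d}
d_{--}=\ell,\qquad d_{-+}=\beta_1^+,\qquad d_{+-}=\beta_2^+,\qquad
d_{++}=\beta_1^-+\beta_2^- .
\end{equation}
Indeed, the point of the line $\{x_i=0\}$ nearest to $\beta$ is at distance
$|\beta_i|$, and its other coordinate is $(1-\rho^2)\gamma_{-i}\ge0$. The other sign
patterns of $\gamma$ reduce to this one by sign changes. In particular, the
\emph{reflection} $(\rho,\beta_1,\beta_2)\mapsto(-\rho,\beta_1,-\beta_2)$ changes the
signs of $\gamma_2$ and $\eta_2$, preserves $\ell$, and reverses the concordance
order.
\smallskip

\emph{Step 2: a basic comparison.} We claim that
\begin{equation}\label{eq:basic}
\gamma\ge0,\quad\gamma'\ge0,\quad\beta\le\beta',\quad\ell'\le\ell
\qquad\Longrightarrow\qquad\Cmn(\rho,\beta)\le\Cmn(\rho',\beta').
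\end{equation}
Choose unit vectors $u_1,u_2\in\RR^2$ with $u_1^\top u_2=\rho$, and let
$\mu=\gamma_1u_1+\gamma_2u_2$. Then $u_i^\top\mu=\beta_i$ and $|\mu|=\ell$. So $X$ is
distributed as $(u_1^\top Y,u_2^\top Y)$, where $Y=W\mu+\sqrt WN$ and $N$ is an
independent standard normal vector. Since $\mu$ lies between $u_1$ and $u_2$,
\[
\arccos\rho=A(\beta,\ell),\qquad\text{where}\quad
A(\beta,m)=\arccos(\beta_1/m)+\arccos(\beta_2/m).
\]
As $\beta_i\le\beta_i'\le\ell$, we can rotate each $u_i$ toward $\mu$ until its inner
product with $\mu$ equals $\beta_i'$. The angle between the rotated vectors is
$A(\beta',\ell)$. For $m>\ell'$,
\[
m\,\partial_mA(\beta',m)=\sum_{i=1}^2\beta_i'\,(m^2-\beta_i'^2)^{-1/2}>0,
\]
because $\beta_1'+\beta_2'>0$ and each summand is the same odd increasing function of
$\beta_i'$. Thus $A(\beta',\ell)\ge A(\beta',\ell')=\arccos\rho'>0$.
Lemma~\ref{lem:shear} and monotonicity in $\rho$ now give
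$\Cmn(\rho,\beta)\le\Cmn(\cos A(\beta',\ell),\beta')\le\Cmn(\rho',\beta')$.
\smallskip

\emph{Step 3: the case $\gamma_1'\gamma_2'\ge0$.} After changing the signs of both
$\beta$ and $\beta'$ if necessary, we have $\gamma'\ge0$. By (iv),
\[
d_{--}\ge d'_{--}=\ell'\ge\max\{d'_{+-},d'_{-+}\}\ge\max\{d_{+-},d_{-+}\}.
\]
This excludes $\gamma_1\gamma_2<0$, for which $d_{--}<\ell=\max\{d_{+-},d_{-+}\}$. It
also excludes $\gamma\le0$, for which $\beta_1+\beta_2<0$ and \eqref{eq:d}, applied to
$-\beta$, gives $d_{--}=\beta_1^++\beta_2^+<\max_i\beta_i^-=\max\{d_{+-},d_{-+}\}$.
Hence $\gamma\ge0$. By \eqref{eq:d} and (iv),
\[
\ell'\le\ell,\qquad \beta_i^+\le(\beta_i')^+\ \ (i=1,2),\qquad
(\beta_1')^-+(\beta_2')^-\le\beta_1^-+\beta_2^- .
\]
One component of $\beta$ is positive, say $\beta_1$. Then $\beta_1'\ge\beta_1>0$, and
the remaining inequalities give $\beta_2'\ge\beta_2$. So \eqref{eq:basic} applies.

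The case $\gamma_1\gamma_2\le0$ reduces to this one by reflecting both parameter
values and exchanging their roles.
\smallskip

\emph{Step 4: the case $\gamma_1\gamma_2>0>\gamma_1'\gamma_2'$.} After a common sign
change and a common exchange of coordinates if necessary, $\gamma>0$ and
$\gamma_1'>0>\gamma_2'$. Step~1 gives $\beta_1>-\beta_2$ and, by reflection,
$\beta_1'>\beta_2'$. The distance inequalities in (iv) read
\[
(\beta_1')^+\le\ell,\qquad \beta_1^+\le\ell',\qquad
(\beta_2')^-\le\beta_1^-+\beta_2^-,\qquad
\beta_2^+\le(\beta_1')^-+(\beta_2')^+ .
\]
The last two imply $\beta_2\le\beta_2'$. This is immediate if $\beta_1\ge0$ and
$\beta_1'\ge0$. If $\beta_1<0$, then $\beta_2>|\beta_1|$, and they give
$(\beta_2')^-<\beta_2\le|\beta_2'|$, so $\beta_2'\ge\beta_2$. If $\beta_1'<0$, then
$\beta_2'<\beta_1'$, and they give $\beta_2^+<|\beta_2'|\le|\beta_2|$, so again
$\beta_2\le\beta_2'$.

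With $m=\min\{\ell,\ell'\}$, we now have
$-m\le-\beta_1<\beta_2\le\beta_2'<\beta_1'\le m$. Put $\beta''=(m,\beta_2)$ and
$\rho''=\beta_2/m\in(-1,1)$, so that $\gamma''=(m,0)$ and $\ell''=m$. Two applications
of \eqref{eq:basic} give
\[
\Cmn(\rho,\beta)\le\Cmn(\rho'',\beta''),\qquad
\Cmn(-\rho',(\beta_1',-\beta_2'))\le\Cmn(-\rho'',(m,-\beta_2)).
\]
By reflection, the second inequality is $\Cmn(\rho'',\beta'')\le\Cmn(\rho',\beta')$.
This proves (i).
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Corollary~\ref{cor:MN}:}]
For $\beta=(b,b)$, \eqref{eq:d} gives $d_{++}=0$, $d_{+-}=d_{-+}=b$ and
$d_{--}=b\sqrt{2/(1+\rho)}$. For $\beta=(b,0)$ and $\rho\ge0$, reflection gives
$d_{++}=d_{+-}=0$, $d_{--}=b$ and $d_{-+}=b/\sqrt{1-\rho^2}$. Parts (i) and (ii)
follow. For (iii), let $F$ be degenerate at $s^2$. Then $p_\eta'-p_\eta$ tends to zero
as $s\to0$, and the derivative of $p_\eta$ at $s=0$ is
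$(\eta_1\beta_1+\eta_2\beta_2)/\sqrt{8\pi}$. Thus \eqref{eq:Q} implies
$\eta_2(\beta_1'-\beta_1)+\eta_1(\beta_2'-\beta_2)\ge0$ for all $\eta$, which forces
$\beta'=\beta$.
\end{proof}

\subsection{Proofs of the results in Sections~\ref{sec:SE} and \ref{sec:inv}}

\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{thm:SE}:}]
Clearly (i) implies (ii). Assume (ii), and let $W$ equal $1$ with probability $p$ and
$\varepsilon^2$ otherwise. By Lemma~\ref{lem:tail}, we may apply
Lemma~\ref{lem:scales} with $Y$ and all $Y^\varepsilon$ skew-normal with the given
parameters. This yields $p_{--}\le p'_{--}$, and sign changes yield the rest of (iii).
By \eqref{eq:p-eta}, (iii) says that
$(\theta'-\theta)+\eta_2(\theta_1'-\theta_1)+\eta_1(\theta_2'-\theta_2)\ge0$ for all
$\eta$, which is (iv).

Assume (iv). Let $N$ be a standard normal vector independent of $S$. The generators
$S\,1\{|S|\le n\}+N/n$ have regular densities and converge almost surely to $S$. Since
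$\PP\{e_0^\top S=0\}=0$, the corresponding copulas converge. So it suffices to prove
(i) when $S$ has a regular density $g$.

Join $(\theta,\theta_1,\theta_2)$ to $(\theta',\theta_1',\theta_2')$ by a straight
line, parameterized by $t\in[0,1]$. It is admissible by Remark~\ref{rem:angles}, and
$\dot\theta\ge|\dot\theta_1|+|\dot\theta_2|$ by (iv). Define
\[
\Psi(t,q_1,q_2)=\PP\{e_1^\top S>q_1,\ e_2^\top S>q_2,\ e_0^\top S>0\},\qquad
\Psi_i(t,q_i)=\PP\{e_i^\top S>q_i,\ e_0^\top S>0\}.
\]
These functions are continuously differentiable, and $\partial\Psi_i/\partial q_i<0$.
Fix $u_1,u_2\in(0,1)$. By the implicit function theorem, the quantiles $q_i(t)$ defined
by $2\Psi_i(t,q_i(t))=1-u_i$ are differentiable. The copula along the path is
$C_t(u_1,u_2)=u_1+u_2-1+2\Psi(t,q_1(t),q_2(t))$. Therefore
\begin{equation}\label{eq:chain}
\frac12\frac{\diff}{\diff t}C_t(u_1,u_2)
=\partial_t\Psi-c_1\,\partial_t\Psi_1-c_2\,\partial_t\Psi_2,\qquad
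c_i=\frac{\partial\Psi/\partial q_i}{\partial\Psi_i/\partial q_i}
=\PP\{X_{-i}>q_{-i}\given X_i=q_i\}.
\end{equation}

Let $I$ and $J_i^\pm$ be the arc-length integrals of $G$ over the half-lines
\[
\{s:e_1^\top s=q_1,\ e_2^\top s=q_2,\ e_0^\top s>0\}
\quad\text{and}\quad
\{s:e_i^\top s=q_i,\ e_0^\top s=0,\ \pm(e_{-i}^\top s-q_{-i})>0\},
\]
respectively. Apply Lemma~\ref{lem:plackett}, with $\mathrm E$ having rows
$e_1,e_2,e_0$, and integrate over the orthant that defines $\Psi$. The term in
$\dot\rho$ is $\dot\rho\int_0^\infty G_{\mathrm R}(q_1,q_2,x_0)\diff x_0$. If $v$ is a
unit vector orthogonal to $e_1$ and $e_2$, then
$|\det\mathrm E|=\sqrt{1-\rho^2}\,|e_0^\top v|$, and $\diff x_0$ is $|e_0^\top v|$
times arc length. Since $\dot\rho=\dot\theta\sqrt{1-\rho^2}$, this term equals
$\dot\theta I$. The same computation applies to the other terms and to $\Psi_i$, where
any term containing a derivative in the unrestricted coordinate integrates to zero. We
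obtain
\[
\partial_t\Psi=\dot\theta I+\dot\theta_1J_1^++\dot\theta_2J_2^+,\qquad
\partial_t\Psi_i=\dot\theta_i\,(J_i^++J_i^-).
\]
Substituting into \eqref{eq:chain} gives
\begin{equation}\label{eq:derivative}
\frac12\frac{\diff}{\diff t}C_t(u_1,u_2)
=\dot\theta I+\sum_{i=1}^2\dot\theta_i\,\big\{J_i^+-c_i(J_i^++J_i^-)\big\}.
\end{equation}

Now consider the plane $\{e_i^\top s=q_i\}$, with its origin at $q_ie_i$. The
restrictions of $g$ and $G$ to this plane are regular and satisfy \eqref{eq:gradG}.
The conditions $e_{-i}^\top s>q_{-i}$ and $e_0^\top s>0$ cut out half-planes $B$ and
$H$. Their boundaries are not parallel, because $e_1,e_2,e_0$ are linearly
independent. The quantities $I$, $J^\pm$ and $c$ of Lemma~\ref{lem:plane} are then
exactly $I$, $J_i^\pm$ and $c_i$. Thus each expression in braces in
\eqref{eq:derivative} has absolute value at most $I$, and
\[
\frac{\diff}{\diff t}C_t(u_1,u_2)\ \ge\
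2I\,\big(\dot\theta-|\dot\theta_1|-|\dot\theta_2|\big)\ \ge\ 0 .
\]
This proves (i).

Finally, suppose that \eqref{eq:arcsine} is strict. Choose $\rho''<\rho'$ such that
$(\rho'',\delta')$ is admissible and \eqref{eq:arcsine} holds with $\rho''$ in place
of $\rho'$. For a given $F$, the copulas at $(\rho,\delta)$, $(\rho'',\delta')$ and
$(\rho',\delta')$ satisfy $C\le C''\le C'$. The last two models have the same
marginals but, by \eqref{eq:p-eta}, different quadrant probabilities. Hence $C''<C'$
on a nonempty open set. Their Spearman's rhos differ by
$12\int(C'-C'')\diff u_1\diff u_2>0$. Since $\int C'\diff C''=\int C''\diff C'$, their
Kendall's taus differ by $4\int(C'-C'')\diff(C'+C'')$. This is positive because both
copulas have positive densities.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Corollary~\ref{cor:alpha}:}]
From \eqref{eq:delta},
\[
\frac{\partial\delta_{-i}}{\partial\rho}
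=\frac{\alpha_i(1+\alpha_i^2+\rho\alpha_1\alpha_2)}{D^{3/2}},\qquad
1-\delta_{-i}^2=\frac{1+(1-\rho^2)\alpha_i^2}{D}.
\]
Hence $|\diff\theta_{-i}/\diff\theta|=r_iw_i$ when $\alpha$ is fixed. If the copulas
are ordered for every $F$, then \eqref{eq:arcsine} holds for all $\rho<\rho'$ in $L$,
and passing to derivatives gives $\lambda\le1$. Conversely, let $\lambda\le1$ on $L$.
The four functions $\pm\diff\theta_1/\diff\theta\pm\diff\theta_2/\diff\theta$ are real
analytic in $\rho\in(-1,1)$. They tend to zero as $\rho\to\pm1$, since $D\ge1$. So
$\lambda=1$ at isolated points at most. Integration gives \eqref{eq:arcsine} with
strict inequality, and (i) follows from Theorem~\ref{thm:SE}.

In (ii) and (iii), the expressions inside the absolute values defining $w_1,w_2$ are
positive, so $w_1+w_2=1+1/D$. If $\rho\alpha_1\alpha_2\ge0$, then
$Dw_i\ge1+(1-\rho^2)\alpha_i^2=(1-r_i^2)^{-1}$. Thus
\[
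D(1-\lambda)=\sum_{i=1}^2(1-r_i)Dw_i-1\ge\sum_{i=1}^2\frac1{1+r_i}-1>0 .
\]
If $\max_i|\alpha_i|\le3/4$, then $r=\max_ir_i\le3/5$. Also
$D\ge1+(1-\rho^2)\max_i\alpha_i^2=(1-r^2)^{-1}$. Hence
$\lambda\le r(2-r^2)\le123/125$. This proves (ii). For $\alpha=(a,a)$, expanding
$\lambda=r_1(1+1/D)$ as $a\to\infty$ gives
$\lambda=1-\rho/\{2a^2(1-\rho^2)\}+O(a^{-4})$, which proves (iii).
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Proposition~\ref{prop:counter}:}]
At both values of $\rho$, \eqref{eq:delta} gives $\delta_1,\delta_2>0$. It also gives
\[
\rho^\dagger=\frac{\rho-(1-\rho^2)\alpha_1\alpha_2}
{\sqrt{\{1+(1-\rho^2)\alpha_1^2\}\{1+(1-\rho^2)\alpha_2^2\}}}.
\]
This equals $13.4/\sqrt{231.4}>0.88$ at $\rho=0.6$, and $8/\sqrt{90.28}<0.85$ at
$\rho=0.8$. Lemma~\ref{lem:tail} gives the first claim. Now fix $t$ with
$C_{0.8}(t,t)<C_{0.6}(t,t)$. The AC skew-$t$ copulas converge to the skew-normal
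copulas as $\nu\to\infty$, so this inequality holds for them when $\nu$ is large.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{thm:SN}:}]
The supermodular order is generated by the infinitely differentiable supermodular
functions \cite{DenuitMuller2002}. Let $u$ be such a function, and let $H_{i,t}$ be the
distribution function of $X_i$ at time $t$. We show that
$U(t)=\EE\,u(H_{1,t}(X_1),\dots,H_{d,t}(X_d))$ has a nonnegative derivative.

Fix $t$ and put $f(x)=u(H_{1,t}(x_1),\dots,H_{d,t}(x_d))$. Its partial derivatives
$f_i$ and $f_{ij}$ are bounded, and $f_{ij}\ge0$ for $i\ne j$. Let
$(X,V)=((Y,Y_0)\given Y_0>0)$. Denote its density by $\pi(x,v)$, $v\ge0$, and that of
$(X_i,V)$ by $\pi_i$. For the normal density $G=g$, so Lemma~\ref{lem:plackett} gives
\[
\partial_t\pi=\sum_{i<j}\dot\rho_{ij}\,\partial_i\partial_j\pi
+\sum_i\dot\delta_i\,\partial_i\partial_v\pi,\qquad
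\partial_tH_{i,t}(x)=-\dot\delta_i\,\pi_i(x,0).
\]
Let $h_i(x,v)=\EE[f_i(X)\given X_i=x,V=v]$. Differentiating both the density and the
marginal transformations, and integrating by parts, we obtain
\[
\dot U=\sum_{i<j}\dot\rho_{ij}\,\EE f_{ij}(X)
+\sum_i\dot\delta_i\int_{\RR}\pi_i(x,0)
\big\{h_i(x,0)-\EE[h_i(x,V)\given X_i=x]\big\}\diff x .
\]
The expression in braces equals
$-\int_0^\infty\PP\{V>v\given X_i=x\}\,\partial_vh_i(x,v)\diff v$. Given $(X_i,V)$,
the other coordinates are normal with a constant covariance matrix, and the mean of
$X_j$ has slope $b_{ij}$ in $v$. Thus
$\partial_vh_i=\sum_{j\ne i}b_{ij}\,\EE[f_{ij}(X)\given X_i=x,V=v]$. It follows that
\[
\dot U=\sum_{i<j}\EE\Big[f_{ij}(X)\big\{\dot\rho_{ij}
-\dot\delta_ib_{ij}k_i(X_i,V)-\dot\delta_jb_{ji}k_j(X_j,V)\big\}\Big],\qquad
k_i(x,v)=\frac{\pi_i(x,0)\,\PP\{V>v\given X_i=x\}}{\pi_i(x,v)}.
\]
Here $k_i(x,v)$ is the hazard rate of $(V\given X_i=x)$ at $0$ divided by its hazard
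rate at $v$. This conditional law is a truncated normal, whose hazard rate is
increasing. So $0<k_i\le1$, and the assumption gives $\dot U\ge0$.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Remark~\ref{rem:three}:}]
In the primed model, $\PP\{X_1>0\}=1/2+(\arcsin t)/\pi$. By Lemma~\ref{lem:plackett},
each of the three parameters equal to $t$ contributes $1/(4\pi)$ to the derivative of
$\PP\{X_1>0,X_2>0,X_3>0\}$ at $t=0$. Thus $\PP\{X_1>0,\ \min(X_2,X_3)<0\}$ has
derivative $1/(4\pi)>0$ there. Let $(U_1,U_2,U_3)$ follow the copula. Change the sign
of the first coordinate, and apply Lemmas~\ref{lem:tail} and \ref{lem:scales} to the
index sets $\{1,2\}$, $\{1,3\}$ and $\{1,2,3\}$. By inclusion--exclusion, for each
small $t>0$ there are $p$ and a two-point $F$ for which
$\PP\{U_1>1-2p,\ \min(U_2,U_3)\le2p\}$ is strictly larger in the primed model. Hence
$\PP\{U_1>1-2p,\ U_2>2p,\ U_3>2p\}$ is strictly smaller.
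\end{proof}

\begin{proof}[\textbf{\upshape Proof of Corollary~\ref{cor:stable}:}]
If the bound failed, \eqref{eq:arcsine} would hold strictly for one ordering of the
two parameter values. By the last statement of Theorem~\ref{thm:SE}, both rank
correlations would then differ.
\end{proof}

\end{document}
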